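# Reducing Tree Optimal Transport to 1D Greedy Matching Using Digit Expansions

Claude

*Autonomous unpublished manuscript*

## Abstract

Houry, Bao, Zhao and Yamada (2024) showed that the leaves of a rooted tree can be placed on the real line so that greedy matching on the line solves optimal transport (OT) on the tree, whatever the edge weights. We give a short, self-contained proof of this theorem. We first observe that greedy matching keeps as much mass as possible inside any set that is separated from its complement. We then read the address of each leaf as a number in base $2\ell-1$, where $\ell$ bounds the number of children of a node. This separates all subtrees at once, and summing over the edges proves the theorem. The proof uses no induction, exchange argument, cyclical monotonicity or duality, and it relies on no outside result.

## 1 INTRODUCTION

Optimal transport (OT) asks for the cheapest way to move one probability distribution onto another (Villani, 2009). Applications such as document retrieval (Kusner et al., 2015) solve many OT instances, so the ground distance is often replaced with a tree metric. On a tree, the optimal cost has a closed form (Charikar, 2002; Evans and Matsen, 2012), and an optimal matching can be built from the leaves upward (Kalantari and Kalantari, 1995). The Flowtree method (Backurs et al., 2020) is based on this construction.

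Houry et al. (2024) went further and removed the tree from the matching step. Their main theorem (their Proposition 4) embeds the leaves in $\mathbb{R}$ so that matching the closest pairs first is optimal for every metric on the tree. Their proof passes from the line to an ultrametric, solves OT for that ultrametric, and then shows that the solutions do not depend on the edge weights.

In this work, we show that these intermediate steps can be skipped. It is enough to follow one quantity, the mass matched inside a subtree. Our contributions are the following:

- We compute this quantity for the greedy algorithm by pausing it at a suitable moment (Section 3).
- We replace the recursive embedding with a one-line formula and deduce the full theorem, for all distributions, all nonnegative weights and all ways of breaking ties (Section 4).
- We recover the two intermediate results of the original proof, Propositions 2 and 3 of Houry et al. (2024), as corollaries (Section 4.3).

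Section 5 compares the argument with earlier ones. All proofs are in Appendix A, and Section A.1 contains the whole proof of the main theorem.

## 2 BACKGROUND

Throughout, $\mathcal X$ is a finite set and $\mu,\nu$ are probability measures on $\mathcal X$. We view vectors and matrices as measures, so that $\Pi(A\times A)=\sum_{x,y\in A}\Pi(x,y)$.

**Definition 1** (Optimal transport). *A* matching *between $\mu$ and $\nu$ is a nonnegative matrix $\Pi$ on $\mathcal X\times\mathcal X$ with row sums $\mu$ and column sums $\nu$. The set of matchings is denoted by $\mathcal U(\mu,\nu)$. A matching is* optimal *for a cost $C$ if it minimizes $\langle C,\Pi\rangle=\sum_{x,y}C(x,y)\Pi(x,y)$ over $\mathcal U(\mu,\nu)$.*

### 2.1 Tree Metrics and Ultrametrics

Let $\mathcal T$ be a finite rooted tree with leaf set $\mathcal X$. We write $A_v$ for the set of leaves of the subtree rooted at a node $v$, and $x\wedge y$ for the lowest common ancestor of $x$ and $y$. The root has depth $0$.

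**Definition 2** (Tree metric). *For each non-root node $v$, let $w_v\ge0$ be the weight of the edge joining $v$ to its parent. Then $d_{\mathcal T,w}(x,y)$ is the total weight of the path from $x$ to $y$.*

**Definition 3** (Ultrametric). *A distance $d$ on $\mathcal X$ is an* ultrametric *if $d(x,z)\le\max(d(x,y),d(y,z))$ for all $x,y,z$. It is an ultrametric* on the rooted tree $\mathcal T$ *if, in addition,*

$$z\in A_{x\wedge y}\implies d(x,z)\le d(x,y). \tag{1}$$

Condition (1) holds whenever $d(x,y)$ is a function of $x\wedge y$ that does not decrease toward the root. It is also the meaning used by Houry et al. (2024), whose proof invokes its contrapositive.

**Remark.** Some compatibility with the root is necessary. On a star with leaves $x,y,z$, the weights $(1,1,2)$ and $(1,2,1)$ both give ultrametrics. They order $d(x,y)$ and $d(x,z)$ in opposite ways, so no embedding can preserve the comparisons of both.

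### 2.2 Earlier Arguments

The standard analysis of tree OT splits the cost over the edges and counts the mass crossing each one; see, e.g., Kloeckner (2015, Lemma 3.1). The resulting lower bound is attained by working upward and matching inside each subtree until one side runs out. This procedure is described by Backurs et al. (2020, Appendix A.1), and Lalani (2026, Appendix B) gives a recent proof for unit masses. Other constructions appear in Mathey-Prevot and Valette (2021) and Bigot and Fredes (2026). We borrow both the edge decomposition and the idea of exhausting one side. Those works analyze matchings constructed on the tree, whereas here the matching is dictated by an algorithm that sees only the line.

Coding root-to-leaf paths by digits is also classical. For binary trees, our embedding is the usual ternary coding of the Cantor set, scaled by $1/2$. Murtagh and Contreras (2010) discuss $p$-adic codes for dendrograms, and Heitzig (2002, Proposition 10) represents cluster trees on the integers by an iterative construction.

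## 3 GREEDY MATCHING ON SEPARATED SETS

Algorithm 1 is the greedy procedure studied by Houry et al. (2024). We let it visit all of $\mathcal X\times\mathcal X$. This changes nothing, since pairs outside $\mathrm{Supp}(\mu)\times\mathrm{Supp}(\nu)$ receive no mass.

> **Algorithm 1:** Greedy matching.
>
> **input:** a cost $C$ on $\mathcal X\times\mathcal X$ and probability measures $\mu,\nu$.
>
> 1. Set $\tilde\Pi=0$, the remaining supply $s=\mu$, and the remaining demand $t=\nu$.
> 2. Visit each pair $(x,y)$ once, in nondecreasing order of $C(x,y)$, breaking ties arbitrarily. At each visit, set $\tilde\Pi(x,y)=\min(s(x),t(y))$ and subtract this amount from both $s(x)$ and $t(y)$.
>
> **output:** $\tilde\Pi$.

**Definition 4** (Separated set). *A nonempty set $A\subset\mathcal X$ is* separated *for $C$ if every pair with both points in $A$ costs strictly less than every pair with exactly one point in $A$.*

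When $C$ is a distance, separated sets are a special case of the clusters of Apresjan (1966). The algorithm finishes its work inside such a set before any mass can enter or leave it. This gives the only property of greedy matching that we need.

**Proposition 1.** *If $A$ is separated for $C$, then every output of Algorithm 1 satisfies*

$$\tilde\Pi(A\times A)=\min(\mu(A),\nu(A)).$$

*Consequently, $\tilde\Pi$ belongs to $\mathcal U(\mu,\nu)$ and maximizes $\Pi(A\times A)$ over this set.*

## 4 REDUCTION OF TREE OPTIMAL TRANSPORT TO ONE DIMENSION

It remains to place the leaves on the line so that every $A_v$ is separated.

### 4.1 The Digit Embedding

Choose an integer $\ell\ge2$ such that each node has at most $\ell$ children, and put $b=2\ell-1$. Label the edges from each node to its children with distinct digits from $\{0,\dots,\ell-1\}$. For a leaf $x$, let $c_1(x),c_2(x),\dots$ be the digits on the path from the root to $x$, followed by zeros. Define

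$$f(x)=\sum_{j\ge1}c_j(x)\,b^{-j},\qquad d_f(x,y)=|f(x)-f(y)|. \tag{2}$$

The digits $\ell,\dots,2\ell-2$ are never used, and this leaves a gap around each subtree.

**Proposition 2.** *Let $v$ be a node of depth $k$, let $x\in A_v$ and let $y\in\mathcal X$. Then*

$$y\in A_v\iff d_f(x,y)<\tfrac12\,b^{-k}.$$

*In particular, every $A_v$ is separated for $d_f$, and $f$ is injective.*

For example, the leaves $00,01,10,11$ of the binary tree of height two are sent to $0,\frac19,\frac39,\frac49$. In base 2 they would be equally spaced, and the algorithm could match $01$ with $10$ before matching siblings.

**Remark.** If $\mathcal T$ has height $h$, then $b^hf$ takes nonnegative integer values below $\frac12(2\ell-1)^h$. The formula therefore also meets the range bound that Houry et al. (2024, Section B.1) give for their recursive embedding.

### 4.2 The Main Theorem

A tree cost is a constant minus a nonnegative combination of the masses $\Pi(A_v\times A_v)$. By the two propositions, greedy matching on the line maximizes all these masses simultaneously.

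**Theorem 1** (Houry et al. (2024), Proposition 4). *For every finite rooted tree $\mathcal T$ with leaf set $\mathcal X$, there is a map $f:\mathcal X\to\mathbb R$ such that $d_f$ is a distance and:*

*(i) for every ultrametric $d$ on $\mathcal T$ and all $x,y,z\in\mathcal X$,*

$$d(x,y)<d(x,z)\implies d_f(x,y)<d_f(x,z);$$

*(ii) for all $\mu,\nu$, every output of Algorithm 1 with cost $d_f$ is an optimal matching for every tree metric $d_{\mathcal T,w}$.*

### 4.3 Consequences

The next two statements are Propositions 2 and 3 of Houry et al. (2024). They are not used in our proof of Theorem 1.

**Corollary 1.** *If all weights are positive, then $\Pi\in\mathcal U(\mu,\nu)$ is optimal for $d_{\mathcal T,w}$ if and only if $\Pi(A_v\times A_v)=\min(\mu(A_v),\nu(A_v))$ for every node $v$. Hence all positive weight functions have the same optimal matchings.*

Positivity cannot be dropped here, since every matching is optimal for $w=0$. Theorem 1 does allow zero weights.

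**Corollary 2.** *For every ultrametric $d$ on $\mathcal X$, every output of Algorithm 1 with cost $d$ is optimal for $d$.*

## 5 COMPARISON WITH EARLIER PROOFS

To our knowledge, the only earlier proof of Theorem 1 is the original one. Table 1 lists its steps and their replacements.

Table 1: The two proofs. Numbers in the middle column refer to Houry et al. (2024).

| STEP | ORIGINAL PROOF | THIS PROOF |
|---|---|---|
| Embedding | Recursive Algorithm A, checked by induction | Formula (2), checked by a geometric series |
| Existence of an ultrametric on $\mathcal T$ | Proposition 1, cited from Leclerc (1981) | Not needed |
| Greedy for $d_f$ is greedy for the ultrametric | A second induction | Not needed |
| Optimality of greedy matching | Exchange argument and case analysis (Equations 12–18) | One pause of the algorithm |
| Passage to all weights | Cyclical monotonicity and uncrossing of paths (Equations 5–11) | One sum over the edges |

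The literature suggests two other ways to shorten the original proof. The first is to invoke the bottom-up argument of Section 2.2. One must then still construct the embedding and show that the scan on the line reproduces a bottom-up matching.

The second is to use the theorem of Hoffman (1963). It states that a greedy scan is optimal for a cost $C$ if

$$C(x,y)+C(x',y')\le C(x,y')+C(x',y)$$

whenever $(x,y)$ is visited before both $(x,y')$ and $(x',y)$. This route needs the embedding, a verification of the inequality for tree metrics, and the exchange argument behind Hoffman's theorem.

Proposition 1 avoids both detours. It applies directly to the scan on the line and treats each subtree independently of the others.

## 6 CONCLUSION

We proved the reduction of tree OT to one-dimensional greedy matching from three facts: digit expansions separate subtrees, greedy matching keeps the largest possible mass inside a separated set, and tree costs add over edges. Each fact has classical antecedents. Combining them directly removes the auxiliary ultrametric, both inductions and all exchange arguments from the proof.

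## A PROOFS

### A.1 Reduction to One-Dimensional Greedy Matching

**Proposition 1** (restated). *If $A$ is separated for $C$, then $\tilde\Pi(A\times A)=\min(\mu(A),\nu(A))$. Consequently, $\tilde\Pi$ belongs to $\mathcal U(\mu,\nu)$ and maximizes $\Pi(A\times A)$ over this set.*

*Proof of Proposition 1.* The vectors $s$ and $t$ stay nonnegative and never increase. Pause the algorithm just after it visits the last pair of $A\times A$. The entries of $\tilde\Pi$ on $A\times A$ are now final, and no pair with exactly one point in $A$ has been visited. Therefore

$$s(A)=\mu(A)-\tilde\Pi(A\times A),\qquad t(A)=\nu(A)-\tilde\Pi(A\times A).$$

If both numbers were positive, there would be $x,y\in A$ with $s(x)>0$ and $t(y)>0$. But the visit to $(x,y)$ set one of these to zero. Hence $\min(s(A),t(A))=0$, which is the claimed equality.

The set $\mathcal X$ is vacuously separated, so $\tilde\Pi$ has total mass $1$. Thus $s=t=0$ at the end, that is, $\tilde\Pi\in\mathcal U(\mu,\nu)$. Finally, the marginal constraints give $\Pi(A\times A)\le\min(\mu(A),\nu(A))$ for every matching $\Pi$. □

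**Proposition 2** (restated). *If $v$ has depth $k$ and $x\in A_v$, then $y\in A_v\iff d_f(x,y)<\frac12b^{-k}$. In particular, every $A_v$ is separated for $d_f$, and $f$ is injective.*

*Proof of Proposition 2.* For every leaf $y$, the number $b^kf(y)$ is the integer with base-$b$ digits $c_1(y)\dots c_k(y)$, plus a remainder. This remainder lies in $[0,\frac12)$, because only finitely many digits are nonzero and

$$\sum_{j\ge1}(\ell-1)\,b^{-j}=\frac{\ell-1}{b-1}=\frac12 .$$

If $y\in A_v$, the integers for $x$ and $y$ agree, so $b^kd_f(x,y)<\frac12$. If $y\notin A_v$, the paths from the root to $x$ and $y$ fork within their first $k$ edges. The integers then differ, so $b^kd_f(x,y)>\frac12$.

This proves the equivalence, and separation follows since $d_f$ is symmetric. Taking $v=x$ shows that $f$ is injective. □

**Theorem 1** (restated). *There is a map $f:\mathcal X\to\mathbb R$ such that $d_f$ is a distance, (i) $d(x,y)<d(x,z)$ implies $d_f(x,y)<d_f(x,z)$ for every ultrametric $d$ on $\mathcal T$, and (ii) every greedy matching for $d_f$ is optimal for every $d_{\mathcal T,w}$.*

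*Proof of Theorem 1.* Take $f$ from (2). It is injective, so $d_f$ is a distance.

(i) Let $v=x\wedge y$, so that $x,y\in A_v$. If $d(x,y)<d(x,z)$, then $z\notin A_v$ by (1). Since $A_v$ is separated for $d_f$, we get $d_f(x,y)<d_f(x,z)$.

(ii) The path from $x$ to $y$ uses the edge above $v$ if and only if exactly one of $x,y$ lies in $A_v$. A matching $\Pi$ sends mass $\mu(A_v)-\Pi(A_v\times A_v)$ out of $A_v$ and mass $\nu(A_v)-\Pi(A_v\times A_v)$ into it. Hence

$$\langle d_{\mathcal T,w},\Pi\rangle=\sum_{v\ne\mathrm{root}}w_v\,\bigl(\mu(A_v)+\nu(A_v)-2\,\Pi(A_v\times A_v)\bigr). \tag{3}$$

Every $A_v$ is separated for $d_f$. By Proposition 1, the greedy output $\tilde\Pi$ is therefore a matching that minimizes every term of (3), so it is optimal. □

### A.2 Consequences

*Proof of Corollary 1.* Subtract (3) for the optimal matching $\tilde\Pi$ from (3) for $\Pi$. The cost of $\Pi$ exceeds the optimum by

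$$2\sum_{v\ne\mathrm{root}}w_v\,\bigl(\min(\mu(A_v),\nu(A_v))-\Pi(A_v\times A_v)\bigr).$$

Each bracket is nonnegative and each $w_v$ is positive, so the excess vanishes exactly when every bracket does. The condition at the root holds for all matchings. □

*Proof of Corollary 2.* For $r\ge0$, the ultrametric inequality makes $d(x,y)\le r$ an equivalence relation. Let $\mathcal P_r$ be its set of classes, each of which is separated for $d$. Since $d(x,y)=\int_0^\infty\mathbf 1_{d(x,y)>r}\,\mathrm dr$, every matching satisfies

$$\langle d,\Pi\rangle=\int_0^\infty\Bigl(1-\sum_{A\in\mathcal P_r}\Pi(A\times A)\Bigr)\,\mathrm dr .$$

By Proposition 1, the greedy output is a matching that minimizes the integrand for every $r$. □
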